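# Locally Private $k$-Means for Constant $k$: Two Rounds Beat One

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the additive error of $(1+\alpha)$-approximate Euclidean $k$-means depends on $\alpha$ in the local model of pure differential privacy (DP), for every constant $k\ge 3$ and unrestricted dimension. Known algorithms have additive error $2^{\tilde O(1/\alpha^2)}\sqrt{nd}/\epsilon$, up to polylogarithmic factors. We show that the optimal factor in front of $\sqrt{nd}/\epsilon$ is $2^{\Theta(1/\alpha)}$ with one round of communication and $2^{\Theta(1/\sqrt\alpha)}$ with two rounds. It remains $2^{\Theta(1/\sqrt\alpha)}$ with any number of rounds.

In particular, for $k=3$, $\epsilon=1$, $\alpha=\Theta(1/\log n)$ and $d=\Theta(\log^2n)$, a second round reduces the error from $n/\mathrm{polylog}(n)$ to $n^{1/2+o(1)}$. The results are information-theoretic: our algorithms use shared randomness and exhaustive search, and our lower bounds hold regardless of running time.

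## 1 Introduction

In the local model of differential privacy (Dwork et al., 2006; Kasiviswanathan et al., 2011), users randomize their own data and do not need to trust the analyzer. One-round, or non-interactive, protocols are especially attractive, since each user sends one report and can then go offline. For any task, one would like to know how much accuracy this convenience costs.

We study this question for $k$-means clustering of $n$ points in the $d$-dimensional unit ball. A private algorithm is judged by its approximation ratio and its additive error. The first locally private algorithms were interactive and had large ratios (Nissim and Stemmer, 2018; Kaplan and Stemmer, 2018; Stemmer, 2020). Stemmer (2020) also showed that additive error $\Omega(\sqrt n)$ is necessary.

Chang, Ghazi, Kumar and Manurangsi (2021) then gave a one-round algorithm that loses only a factor $1+\alpha$ relative to any non-private algorithm. Its additive error is $k^{O_\alpha(1)}\sqrt{nd}\,\mathrm{polylog}(n)/\epsilon$. A similar result was obtained concurrently by Chaturvedi, Jones and Nguyen (2021), and refinements were given by Dupré la Tour, Henzinger and Saulpic (2024). All three project the data to about $(\log k)/\alpha^2$ dimensions (Makarychev et al., 2019) and pay exponentially in that dimension. Thus, even for three centers, their error bounds contain a factor $2^{\tilde O(1/\alpha^2)}$.

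Chang et al. asked for tighter bounds on the additive error. Since the factor above dominates as the ratio approaches one, two questions arise. What is the true price of a near-optimal ratio? And is part of that price paid for using only one round?

Interaction is known to help exponentially for some supervised learning and convex optimization problems (Kasiviswanathan et al., 2011; Daniely and Feldman, 2019; Dagan and Feldman, 2020). For Euclidean $k$-means, the results above are consistent with one round being as good as many.

### 1.1 Our Contributions

We answer both questions for constant $k\ge3$. An algorithm is a *$(\kappa,A)$-approximation* if, on every input, with probability at least $2/3$ it outputs $k$ centers of cost at most $\kappa\cdot\mathrm{OPT}+A$. Throughout, $0<\epsilon\le1$ and $0<\alpha<1$, the parties share randomness, and running time is unrestricted. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants.

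Our first result settles the one-round case.

**Theorem 1 (One round).**

(a) For every $k$, there is a one-round $\epsilon$-DP $\big(1+\alpha,\ 2^{O(k^2/\alpha)}\sqrt{nd}\,\mathrm{polylog}(nd)/\epsilon\big)$-approximation for $k$-means in the local model.

(b) Let $k\ge3$, $\alpha\le c$, $d\ge k+C/\alpha^2$ and $n\ge Ck^2/\alpha^4$. Every one-round $\epsilon$-DP $(1+\alpha,A)$-approximation in the local model has
$$A\ge c\cdot\min\big\{\alpha^3n/k,\ 2^{c/\alpha}\sqrt n/\epsilon\big\}.$$

Our main result is that a second round replaces $1/\alpha$ by $1/\sqrt\alpha$ in the exponent, and that further rounds cannot improve this rate.

**Theorem 2 (Two or more rounds).**

(a) For every $k$, there is a two-round $\epsilon$-DP $\big(1+\alpha,\ 2^{O(k^3/\sqrt\alpha)}\sqrt{nd}\,\mathrm{polylog}(nd)/\epsilon\big)$-approximation for $k$-means in the local model.

(b) Let $k\ge3$, $\alpha\le c$, $d\ge k+C/\sqrt\alpha$ and $n\ge Ck^2/\alpha^4$. Every $\epsilon$-DP $(1+\alpha,A)$-approximation in the local model, even a fully interactive one, has
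$$A\ge c\cdot\min\big\{\alpha n/k,\ 2^{c/\sqrt\alpha}\sqrt n/\epsilon\big\}.$$

Additive error $O(n)$ is trivial and error $\Omega(\sqrt n)$ is necessary. Theorems 1(b) and 2(a) therefore give a separation that is nearly as large as possible.

**Corollary 3.** Let $k=3$, $\epsilon=1$, $\alpha=c/\log_2 n$ and $d=3+\lceil C/\alpha^2\rceil$, with the constants of Theorem 1(b). Ratio $1+\alpha$ requires additive error $\Omega(n/\log^3n)$ in one round. It is achievable with additive error $\sqrt n\cdot2^{O(\sqrt{\log n})}$ in two rounds.

The same tools determine the error when no multiplicative loss is allowed. In this case one round is already optimal.

**Theorem 4 (Ratio one).** Fix $k\ge3$ and $\epsilon$. Let $n$ be large and $C\log n\le d\le\sqrt n$. The least $A$ for which an $\epsilon$-DP $(1,A)$-approximation exists in the local model is $\Theta(n/\log^2n)$. This holds both for one-round and for fully interactive protocols.

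**Techniques.** Our algorithms do not use random projections. We replace the nearest-center rule by a *soft assignment*, which perturbs each point by band-limited noise of relative size about $1/D$. The soft cost is never below the true cost, and it can be estimated for all candidate solutions at a price of $2^{O(kD)}$. For constant $k$, the triangle inequality bounds the relative excess by $O(1/D)$, which gives Theorem 1(a).

The excess, however, only needs to be small at the optimum. An optimal clustering cannot have much mass near its boundaries, because reassigning that mass and recomputing the centroids would lower the cost. This suggests an excess of $O(1/D^2)$.

The obstacle is that a center with many points barely moves when it is recomputed. Our one-round lower bound uses exactly this: many users pin down two centers, and the other users must report without knowing where the boundary between these centers lies. With two rounds, we first estimate the second-moment matrix of the data. This matrix confines each centroid to an ellipsoid whose size shrinks with the size of its cluster. We shape the noise accordingly, and the cluster sizes cancel from the analysis (Lemma 11).

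Several ingredients are known.

- We estimate sums with the factorization mechanism (Edmonds, Nikolov and Ullman, 2020), using a form of the randomizer of Duchi, Jordan and Wainwright (2013).
- Representing smooth functions of linear forms in a kernel space follows Shalev-Shwartz, Shamir and Sridharan (2011).
- The comparison of $k$-means with low-rank approximation is due to Drineas et al. (2004).
- Single-point reassignment arguments appear in the analysis of Hartigan's method (Telgarsky and Vattani, 2010).
- Our one-round lower bound hides moment-matching distributions on the cube as Dagan and Feldman (2020) do.
- Our interactive lower bound uses a hidden-direction family in the style of Diakonikolas, Kane and Stewart (2017).

**Organization.** Section 2 contains background. Section 3 introduces soft assignments and shows how to optimize over them privately. Section 4 proves the upper bounds, and Section 5 the lower bounds. Section 6 lists open questions.

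## 2 Preliminaries

We write $\mathbb B^d$ for the unit ball of $\mathbb R^d$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor and the operator norm of a matrix. The symbol $\preceq$ denotes the positive semidefinite order.

### 2.1 $k$-means

For an input multiset $X\subseteq\mathbb B^d$ of size $n\ge k$ and centers $\mathbf C=(c_1,\dots,c_k)$, let $\mathrm{cost}(\mathbf C)=\sum_{x\in X}\min_j\|x-c_j\|^2$. Its minimum is $\mathrm{OPT}$. An *optimal clustering* is a partition of $X$ into nonempty parts $B_1,\dots,B_k$, with centroids $c_1,\dots,c_k$, such that $\sum_j\sum_{x\in B_j}\|x-c_j\|^2=\mathrm{OPT}$. One always exists, and $c_j$ is a nearest center for every $x\in B_j$. We write $n_j=|B_j|$.

In our algorithms, each user first rounds every coordinate toward zero to a multiple of $1/(nd)$. This changes the cost of any centers in $\mathbb B^d$ by $O(1)$, so in Sections 3 and 4 we assume the input is already rounded. The centroids of an optimal clustering then belong to a fixed finite set $\mathcal C\subseteq(\mathbb B^d)^k$ with $\log|\mathcal C|=O(kd\log(nd))$.

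### 2.2 Privacy Models

In a local protocol, each user holds one point. A user's messages depend only on that point, the user's private coins, and the transcript so far. We count the shared randomness as part of the transcript. The protocol is *$\epsilon$-DP* if changing one point changes the probability of any set of transcripts by a factor of at most $e^\epsilon$. The output is a function of the transcript.

In a *one-round* protocol, each user sends one message, which does not depend on the other messages. A *fully interactive* protocol has no restriction on who speaks when or how often.

### 2.3 Summation via Factorization

Let $\mathcal F$ be a class of real functions on a common domain. We write $\gamma_2(\mathcal F)\le B$ if there is a map $\Psi$ from the domain into the unit ball of a separable Hilbert space such that every $f\in\mathcal F$ has the form $f(x)=\langle w_f,\Psi(x)\rangle$ with $\|w_f\|\le B$.

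**Lemma 5.** Let $\mathcal F$ be finite with $\gamma_2(\mathcal F)\le B$. There is a one-round $\epsilon$-DP protocol that, with probability $0.99$, estimates $\sum_{x\in X}f(x)$ for all $f\in\mathcal F$ within $O(B\sqrt{n\log(2|\mathcal F|)}/\epsilon)$.

*Proof.* By adding a coordinate, assume $\|\Psi(x)\|=1$. The shared randomness gives user $i$ a vector $\zeta_i$ of independent standard Gaussian coordinates. The user sends a bit $b_i$, obtained from $\mathrm{sign}\langle\zeta_i,\Psi(x_i)\rangle$ by $\epsilon$-DP randomized response. The estimate for $f$ is
$$\sqrt{\frac\pi2}\cdot\frac{e^\epsilon+1}{e^\epsilon-1}\cdot\sum_i b_i\langle\zeta_i,w_f\rangle .$$
The summands are independent. After scaling, the $i$th has mean $f(x_i)$ and is subgaussian with parameter $O(B/\epsilon)$. A union bound finishes the proof. ∎

The following closure properties come from direct sums, linearity and tensor products, respectively.

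**Fact 6.**

- A union of $m$ classes with $\gamma_2\le B$ has $\gamma_2\le\sqrt mB$.
- Linear combinations of functions from a class with $\gamma_2\le B$, with coefficients of $\ell_1$-norm at most $L$, have $\gamma_2\le LB$.
- Products of a function from a class with $\gamma_2\le B$ and one from a class with $\gamma_2\le B'$ have $\gamma_2\le BB'$.

Call $\psi:\mathbb R^k\to\mathbb R$ *$D$-smooth* if, for every $i\ge0$, all its partial derivatives of order $i$ are bounded in absolute value by $D^i$. Such a function equals its Taylor series. It is cheap to estimate once it is multiplied by a narrow Gaussian, wherever that Gaussian is centered.

**Lemma 7.** Fix a positive definite $d\times d$ matrix $H$. Consider all functions
$$z\mapsto\exp\big(-\|H^{1/2}(z-a)\|^2\big)\cdot\psi(Lz),$$
where $a\in\mathbb R^d$, $\psi$ is $D$-smooth, and $L$ is a $k\times d$ matrix with $\|LH^{-1/2}\|^2\le1/D$. This class has $\gamma_2\le e^{kD/4}$.

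*Proof.* Let $\Psi(y)=e^{-\|y\|^2/2}\bigoplus_{i\ge0}y^{\otimes i}/\sqrt{i!}$, so that $\langle\Psi(y),\Psi(y')\rangle=e^{-\|y-y'\|^2/2}$. Put $y=(2H)^{1/2}(z-a)$. Then $Lz=La+L'y$ with $\|L'\|^2\le1/(2D)$.

The $i$th derivative of $\psi$ has $k^i$ entries, each bounded by $D^i$. Hence $\psi(Lz)=\sum_i\langle T_i,y^{\otimes i}\rangle$ with $\|T_i\|\le(kD/2)^{i/2}/i!$. Our function therefore equals $\langle w,\Psi(y)\rangle$, where
$$\|w\|^2=\sum_i i!\,\|T_i\|^2\le e^{kD/2}.$$

Translations preserve the inner products between the vectors $\Psi(y)$, so they act as isometries on the closed span of these vectors. Thus the function also equals $\langle w',\Psi((2H)^{1/2}z)\rangle$ for some $w'$ with $\|w'\|\le\|w\|$. This last feature map depends only on $H$. ∎

## 3 Soft Assignments

### 3.1 Description and Notation

A soft assignment has three public parameters:

- an integer $D\ge\max\{k,2\}$;
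- a subspace $V\subseteq\mathbb R^d$ of dimension at most $k$;
- a positive semidefinite matrix $K$ with $V\subseteq\ker K$ and $\|K\|\le n$.

Our one-round algorithms take $V=\{0\}$ and $K=0$. Let $\rho_0$ be the largest power of two that is at most $1/n$.

Fix centers $\mathbf C\in(\mathbb B^d)^k$. Write a point as $x=v+z$ with $v\in V$ and $z\in V^\perp$. Let $u_j$ be the projection of $c_j$ onto $V^\perp$. We will round $v$ and add noise to $z$.

**Rounding.** We use a tree in the spirit of the net trees of Chang et al., except that it is determined by $\mathbf C$. In orthonormal coordinates on $V$, start from the cube $[-2,2)^{\dim V}$. Split a cube into its dyadic children whenever its diameter exceeds both $\rho_0$ and $1/D^2$ times its distance to the projection of $\mathbf C$ onto $V$. Let $\hat v$ be the center of the leaf containing $v$. Then
$$\|\hat v-v\|\le\rho_0+\min_j\|x-c_j\|/D^2. \tag{1}$$
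The tree has $O(\log n)$ levels, and at most $k\cdot O(\sqrt kD^2)^k$ cubes are split at each level. So it has $D^{O(k)}\log n$ leaves.

**Scales.** Let $\theta_1,\dots,\theta_k,\theta_1',\dots,\theta_k'$ be independent copies of a positive random variable $\theta$, where $\theta^2$ is the $D$th largest of $2D$ independent standard exponential variables. Thus
$$\Pr[\theta\ge s]=\sum_{i=D}^{2D}\binom{2D}{i}w^i(1-w)^{2D-i},\qquad w=e^{-s^2}. \tag{2}$$
For $s\le1/2$ we have $\Pr[\theta<s]\le4^Ds^{2D+2}\le(2s)^4$. Hence $\mathbb E[\theta^{-2}]=O(1)$.

Let $r$ and $\sigma$ be the least powers of two that are at least $\rho_0$ and satisfy
$$r\ge\min_j\frac{\|z-u_j\|}{\theta_j},\qquad \sigma\ge\min_j\frac{\|K^{1/2}(z-u_j)\|}{\theta'_j}.$$
Then, for every $j$,
$$r\le\rho_0+\frac{2\|x-c_j\|}{\theta_j},\qquad\sigma\le\rho_0+\frac{2\|K^{1/2}(x-c_j)\|}{\theta_j'}. \tag{3}$$

**Noise.** Let $\xi\in\mathbb R^k$ be independent of the variables above. Its coordinates are independent with density $p(t)\propto(\sin(Dt/4)/t)^4$, so $\mathbb E\|\xi\|^2=O(k/D^2)$.

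The Fourier transform of $p$ is supported in $[-D,D]$. By Bernstein's inequality for band-limited functions, $\int|p^{(i)}|\le D^i$ for all $i$. Consequently, $s\mapsto\Pr[s+\xi\in\Omega]$ is $D$-smooth for every measurable $\Omega\subseteq\mathbb R^k$.

**The assignment.** Let $Q=I/r^2+K/\sigma^2$. Let $E$ be a $d\times k$ matrix, depending only on $(\mathbf C,r,\sigma)$, whose nonzero columns are an orthonormal basis of $\mathrm{span}\{Q^{-1/2}u_j\}_j$. Define
$$\tilde x=\hat v+z+Q^{-1/2}E\xi .$$
Let $J(x)$ be the least index of a center nearest to $\tilde x$. The *soft cost* of $\mathbf C$ is
$$\mathrm{soft}(\mathbf C)=\sum_{x\in X}\mathbb E\,\|x-c_{J(x)}\|^2\ \ge\ \mathrm{cost}(\mathbf C).$$
The variables $\theta_j,\theta_j',\xi$ serve only to define this function. In the analysis, we use the same draw for all points.

### 3.2 Minimizing the Soft Cost

Let $f_{\mathbf C}(x)$ be the expectation of $\|c_{J(x)}\|^2-2\langle x,c_{J(x)}\rangle$ times the indicator that $r,\sigma\le n^2$. By (3) and $\|K\|\le n$, this indicator vanishes with probability $O(1/n)$. Therefore
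$$\mathrm{soft}(\mathbf C)=\sum_{x\in X}\|x\|^2+\sum_{x\in X}f_{\mathbf C}(x)\pm O(1). \tag{4}$$

**Lemma 8.** The class $\{f_{\mathbf C}:\mathbf C\in(\mathbb B^d)^k\}$ has $\gamma_2\le2^{O(kD)}\,\mathrm{polylog}(n)$.

*Proof.* We have
$$f_{\mathbf C}(x)=\sum_{R,\rho,\rho',j}\mathbf 1[v\in R]\cdot\Pr[r=\rho]\cdot\Pr[\sigma=\rho']\cdot\phi_{R,\rho,\rho',j}(z)\cdot\big(\|c_j\|^2-2\langle x,c_j\rangle\big).$$
Here $R$ ranges over the leaves, and $\rho,\rho'$ range over the powers of two in $[\rho_0,n^2]$. The factor $\phi_{R,\rho,\rho',j}(z)$ is the probability over $\xi$ that $J=j$, given the leaf and the two scales. There are $D^{O(k)}\log^3n$ terms. Fix one, and let $Q=I/\rho^2+K/\rho'^2$.

*The factor $\phi$.* Given $\hat v$, the index $J$ is determined by the $k$ numbers
$$\langle z+Q^{-1/2}E\xi,\ u_i\rangle=\big\langle E^\top Q^{1/2}z+\xi,\ E^\top Q^{-1/2}u_i\big\rangle,\qquad i\in[k].$$
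Hence $\phi(z)=\psi(Lz)$ with $L=E^\top Q^{1/2}$ and a $D$-smooth function $\psi$.

*The scale probabilities.* We have
$$\Pr[r\le\rho]=1-\prod_i\big(1-\Pr[\theta\ge\|z-u_i\|/\rho]\big).$$
The polynomial in (2) has monomials of degree between $D$ and $2D$, and its coefficients have $\ell_1$-norm at most $9^D$. Subtract the corresponding expression for $\rho/2$, unless $\rho=\rho_0$. We see that $\Pr[r=\rho]$ is a polynomial in the quantities $\exp(-\|z-u_i\|^2/\rho^2)$. Its monomials have total degree in $[D,8kD]$, and its coefficients have $\ell_1$-norm $2^{O(kD)}$. The same holds for $\Pr[\sigma=\rho']$, in the quantities $\exp(-\|K^{1/2}(z-u_i)\|^2/\rho'^2)$.

Multiply a monomial of degree $t$ from the first polynomial by one of degree $t'$ from the second. Completing the square gives $\beta\exp(-\|H^{1/2}(z-a)\|^2)$ for some $a$ and some $0<\beta\le1$, where
$$H=tI/\rho^2+t'K/\rho'^2\succeq DQ .$$
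In particular $\|LH^{-1/2}\|^2\le1/D$, so Lemma 7 applies to the product of this Gaussian with $\phi$. The matrix $H$ belongs to a list of $O(k^2D^2\log^2n)$ matrices that does not depend on $\mathbf C$.

*The other factors.* Each point lies in one dyadic cube per level, so the indicators of all these cubes have $\gamma_2=O(\sqrt{\log n})$. The affine factors have $\gamma_2=O(1)$. Fact 6 now gives the claim. ∎

**Corollary 9.** For any parameters $(D,V,K)$, there is a one-round $\epsilon$-DP protocol whose output $\hat{\mathbf C}$ satisfies, with probability $0.99$,
$$\mathrm{cost}(\hat{\mathbf C})\le\min_{\mathbf C\in\mathcal C}\mathrm{soft}(\mathbf C)+2^{O(kD)}\sqrt{nd}\,\mathrm{polylog}(nd)/\epsilon .$$

*Proof.* Apply Lemma 5 to $\{f_{\mathbf C}:\mathbf C\in\mathcal C\}$ and output the candidate with the smallest estimate. The bound follows from Lemma 8, equation (4), and $\mathrm{cost}\le\mathrm{soft}$. ∎

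## 4 From One Round to Two

Throughout this section, fix an optimal clustering with centroids $\mathbf C^*=(c_1,\dots,c_k)\in\mathcal C$. By Corollary 9, it remains to bound $\mathrm{soft}(\mathbf C^*)-\mathrm{OPT}$.

### 4.1 Boundaries of an Optimal Clustering

Fix $i\ne j$ and let $\ell=\|c_i-c_j\|$. For $x\in B_i$ and $S\subseteq B_i$, define
$$g(x)=\|x-c_j\|^2-\|x-c_i\|^2\ge0,\qquad G(S)=\sum_{x\in S}g(x).$$
Let $l\in\{i,j\}$ be the index of the smaller of the two clusters. The next lemma says that a large set cannot be cheap to reassign.

**Lemma 10.** For every $S\subseteq B_i$:

(a) $|S|^2\ell^2\le4(n_j+|S|)\,G(S)$.

(b) If $|S|\le n_j$, then for every positive semidefinite $K$,
$$\sum_{x\in S}\|K^{1/2}(x-c_l)\|\le\sqrt{4\pi\,n_l\,G(S)\,\mathrm{tr}K}.$$

*Proof.* Moving $S$ from $B_i$ to $B_j$ while keeping the centers raises the cost by $G(S)$. Replacing the center $c$ of a part $B$ by its centroid lowers the cost by $\|\sum_{x\in B}(x-c)\|^2/|B|$. We may do this for either of the two modified parts, and the result cannot cost less than $\mathrm{OPT}$. Since $c_i$ and $c_j$ are the centroids of $B_i$ and $B_j$, we obtain
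$$\Big\|\sum_{x\in S}(x-c_j)\Big\|^2\le(n_j+|S|)\,G(S),\qquad\Big\|\sum_{x\in S}(x-c_i)\Big\|^2\le n_i\,G(S). \tag{5}$$
(If $S=B_i$, the left side of the second inequality is zero.)

Every $x\in B_i$ satisfies $\langle x-c_j,c_i-c_j\rangle\ge\ell^2/2$. The first sum in (5) therefore has norm at least $|S|\ell/2$, which proves (a).

For (b), apply (5) to subsets of $S$. Every $S'\subseteq S$ satisfies $\|\sum_{x\in S'}(x-c_l)\|\le\sqrt{2n_lG(S)}$. Draw $\zeta\sim N(0,K)$ and take $S'=\{x\in S:\langle x-c_l,\zeta\rangle\ge0\}$. This gives
$$\sum_{x\in S}\max\{0,\langle x-c_l,\zeta\rangle\}\le\|\zeta\|\sqrt{2n_lG(S)} .$$
The left side has expectation $\sum_{x\in S}\|K^{1/2}(x-c_l)\|/\sqrt{2\pi}$, and $\mathbb E\|\zeta\|\le\sqrt{\mathrm{tr}K}$. ∎

We also need an upper bound on the loss of a misassigned point. If $x\in B_i$ and $J(x)=j$, then $\|\tilde x-c_j\|\le\|\tilde x-c_i\|$. Hence
$$g(x)\le2\langle\tilde x-x,\,c_j-c_i\rangle\le2\ell\,\|\hat v-v\|+2\|\xi\|\cdot\|Q^{-1/2}(u_j-u_i)\|. \tag{6}$$

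### 4.2 One-Round Algorithms

In this subsection $V=\{0\}$ and $K=0$, so $\tilde x=x+rE\xi$.

*Proof of Theorem 1(a).* For $x\in B_i$, the triangle inequality and (3) give
$$\|x-c_{J(x)}\|\le\|x-c_i\|+2r\|\xi\|\le\big(1+4\|\xi\|/\theta_i\big)\|x-c_i\|+2\rho_0\|\xi\|.$$
Square, take expectations and sum over $x$. We get $\mathrm{soft}(\mathbf C^*)\le(1+O(\sqrt k/D))\,\mathrm{OPT}+O(1)$. Now apply Corollary 9 with $D=\lceil Ck/\alpha\rceil$. ∎

*Proof of the upper bound in Theorem 4.* Fix the randomness of the soft assignment. For $i\ne j$, let $S=\{x\in B_i:J(x)=j\}$. By (3), every point has $r\le\bar r:=1+4/\theta_i$. By (6) and Lemma 10(a),
$$G(S)\le2\bar r\|\xi\|\cdot|S|\ell\le4\bar r\|\xi\|\sqrt{n\,G(S)} .$$
So $G(S)\le16\bar r^2\|\xi\|^2n$. Taking expectations and summing over pairs gives $\mathrm{soft}(\mathbf C^*)\le\mathrm{OPT}+O(k^3n/D^2)$.

Apply Corollary 9 with $D=\lfloor c(\log n)/k\rfloor$, so that the factor $2^{O(kD)}$ is at most $n^{0.1}$. For $d\le\sqrt n$, the total additive error is $O(k^5n/\log^2n)+n^{0.85}\,\mathrm{polylog}(n)/\epsilon$. ∎

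### 4.3 The Two-Round Algorithm

The last proof gives an excess that is quadratic in $1/D$, but proportional to $n$ rather than to $\mathrm{OPT}$. A suitable choice of $V$ and $K$ removes this defect.

**Lemma 11.** Suppose that $\mathrm{tr}K\le\mathrm{OPT}$ and $\sum_{x\in X}zz^\top\preceq K+\eta I$ for some $\eta\ge1$, where $z$ is the projection of $x$ onto $V^\perp$. Then
$$\mathrm{soft}(\mathbf C^*)\le\big(1+O(k^3/D^2)\big)\,\mathrm{OPT}+O(k^2\eta).$$

*Proof.* Since $u_j$ is the mean of $z$ over $B_j$, we have $n_ju_ju_j^\top\preceq K+\eta I$. Let $y=(K+\eta I)^{-1}u_j$, $w=K^{1/2}y$ and $w'=\sqrt\eta\,y$. Then
$$u_j=K^{1/2}w+\sqrt\eta\,w',\qquad\|w\|^2+\|w'\|^2=u_j^\top(K+\eta I)^{-1}u_j\le1/n_j .$$
By the definition of $Q$, we have $\|Q^{-1/2}K^{1/2}\|\le\sigma$ and $\|Q^{-1/2}\|\le r$. So, in the notation of Section 4.1,
$$\|Q^{-1/2}(u_j-u_i)\|\le\min\Big\{r\ell,\ \frac{2(\sigma+r\sqrt\eta)}{\sqrt{n_l}}\Big\}. \tag{7}$$

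Fix the randomness of the soft assignment and a pair $i\ne j$. Let $\Lambda=\|\xi\|(1/\theta_i+1/\theta_l')$, and note that $\mathbb E\Lambda^2=O(k/D^2)$. By (3), (6) and (7), every $x\in B_i$ with $J(x)=j$ satisfies
$$g(x)\le2\ell\|\hat v-v\|+8\|\xi\|\rho_0\sqrt\eta+h(x),$$
where
$$h(x)=8\Lambda\cdot\min\Big\{\ell\,\|x-c_i\|,\ \frac{\|K^{1/2}(x-c_l)\|+\sqrt\eta\,\|x-c_i\|}{\sqrt{n_l}}\Big\}.$$
Let $S$ be the set of such points with $g(x)\le2h(x)$.

First consider a misassigned point outside $S$. It satisfies $g(x)\le4\ell\|\hat v-v\|+16\|\xi\|\rho_0\sqrt\eta$. Use (1) together with $\ell\le2$ and $\ell\le2\|x-c_i\|+\sqrt{g(x)}$. This gives
$$g(x)=O\big(\|x-c_i\|^2/D^2+(1+\|\xi\|)\rho_0\sqrt\eta\big).$$
Over all pairs, these points contribute $O(\mathrm{OPT}/D^2+\sqrt\eta)$ in expectation.

To bound $G(S)$, we consider two cases. Both use $\sum_{x\in S}\|x-c_i\|\le\sqrt{|S|\cdot\mathrm{OPT}}$.

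- **Case I: $|S|>n_j$.** Lemma 10(a) gives $|S|\ell^2\le8G(S)$. By the first term in the minimum,
$$G(S)\le16\Lambda\ell\sqrt{|S|\cdot\mathrm{OPT}}\le16\Lambda\sqrt{8\,G(S)\cdot\mathrm{OPT}} .$$
Hence $G(S)=O(\Lambda^2\,\mathrm{OPT})$.

- **Case II: $|S|\le n_j$.** Since $S\subseteq B_i$, we have $|S|\le n_l$. By the second term in the minimum and Lemma 10(b),
$$G(S)\le16\Lambda\Big(\sqrt{4\pi\,G(S)\,\mathrm{tr}K}+\sqrt{\eta\cdot\mathrm{OPT}}\Big).$$
The cluster size $n_l$ has cancelled. As $\mathrm{tr}K\le\mathrm{OPT}$, we get $G(S)=O(\Lambda^2\,\mathrm{OPT}+\eta)$.

Taking expectations and summing over the fewer than $k^2$ pairs completes the proof. ∎

The algorithm follows. Each round uses privacy budget $\epsilon/2$, and $\eta=C\sqrt{nd}/\epsilon$.

> **Algorithm 1: Two-round $k$-means.**
>
> 1. *First round.* Compute a private symmetric estimate $\tilde M$ of $M=\sum_{x\in X}xx^\top$.
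> 2. Let $V$ be the span of the top $\min\{k,d\}$ eigenvectors of $\tilde M$. Let $P$ be the orthogonal projection onto $V^\perp$.
> 3. Let $K$ be $P(\tilde M-\frac\eta2I)P$ with its negative eigenvalues replaced by zero. If $\|K\|>n$, output arbitrary centers.
> 4. *Second round.* Publish $V$ and $K$. Run the protocol of Corollary 9 with $D=\lceil Ck^2/\sqrt\alpha\rceil$.

*Proof of Theorem 2(a).* Privacy follows from basic composition.

To implement Step 1, apply Lemma 5 to the functions $x\mapsto\langle x,e\rangle^2=\langle x^{\otimes2},e^{\otimes2}\rangle$. Here $e$ ranges over a $1/4$-net of the unit sphere, of size at most $9^d$. Let $\tilde M$ be any symmetric matrix whose quadratic form agrees with all the estimates up to the error bound of Lemma 5, or zero if there is none. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net. So $\|\tilde M-M\|\le\eta/2$ with probability $0.99$. Assume this event.

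We check the hypotheses of Lemma 11. First,
$$PMP\preceq P\big(\tilde M+\tfrac\eta2I\big)P\preceq K+\eta I .$$
Second, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M$. By Weyl's inequality, $\|K\|\le\lambda_1\le n$ and $\mathrm{tr}K\le\sum_{i>k}\lambda_i$. This sum is the least total squared distance from $X$ to a subspace of dimension at most $k$. The span of $\mathbf C^*$ is one such subspace, so $\mathrm{tr}K\le\mathrm{OPT}$.

Lemma 11 now gives $\mathrm{soft}(\mathbf C^*)\le(1+\alpha)\mathrm{OPT}+O(k^2\eta)$. Corollary 9 completes the proof. ∎

## 5 Lower Bounds

In both constructions the users are drawn independently. Most of them hold one of a few *anchor* points, so a good solution must place a center near each anchor. The remaining users encode a hidden signal. We take $c_1$ to be a small absolute constant, and we choose the constants $c$ and $C$ of the theorems afterwards.

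### 5.1 One-Round Protocols

We use the following consequence of Bernstein's theorem on polynomial approximation of the absolute value; see Cai and Low (2011, Lemma 1).

**Fact 12.** There is $c_0>0$ with the following property. For every integer $t\ge1$, there are symmetric distributions $\nu_0,\nu_1$ on $[-1/2,1/2]$ with equal first $t$ moments and $\mathbb E_{\nu_1}|p|-\mathbb E_{\nu_0}|p|\ge c_0/t$.

*Proof of Theorem 1(b).* Let $\Delta=100\alpha$, $t=\lfloor c_0/(2\Delta)\rfloor$ and $m=\lceil4/\Delta^2\rceil$.

**Two distributions.** Draw a key $u\in\{\pm1\}^m$ uniformly, and let $\hat u=u/\sqrt m$. For $b\in\{0,1\}$, define $P_b$ as follows. Draw $p\sim\nu_b$, draw independent signs $y_1,\dots,y_m$ of mean $p$, and output the unit vector $z=(u_iy_i)_i/\sqrt m$. Both distributions have mean zero.

Let $f_b=\mathbb E_{P_b}|\langle z,\hat u\rangle|$. Since $\langle z,\hat u\rangle$ is the average of the $y_i$, we have $f_1-f_0\ge c_0/t-2/\sqrt m\ge\Delta$.

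Let $h$ be any function bounded by $1$ in absolute value, viewed as a function on the cube. Its Fourier expansion gives $\mathbb E_{P_b}h=\sum_{S\subseteq[m]}\hat h(S)\,\mathbb E_{\nu_b}[p^{|S|}]\prod_{i\in S}u_i$. The moments of $\nu_0$ and $\nu_1$ agree up to order $t$ and differ by at most $2^{-t}$ afterwards. By Parseval's identity,
$$\mathbb E_u\big(\mathbb E_{P_1}h-\mathbb E_{P_0}h\big)^2\le4^{-t}. \tag{8}$$

**The instance.** We work in $\mathbb R\times\mathbb R^m\times\mathbb R^{d-m-1}$, in the ball of radius $\sqrt{17}$. After rescaling, the additive error is $17A$. The $k-1$ anchors are $(0,\pm\hat u,0)$ and $(0,0,e_i)$ for $i\le k-3$. Let
$$N=c_1\min\{\Delta^2n/k,\ 2^t\sqrt n/\epsilon\},$$
and draw a uniform sign $s$. Each user independently holds:

- with probability $N/n$, the point $(4s,z,0)$ with $z\sim P_0$ (group 0);
- with probability $N/n$, the point $(-4s,z,0)$ with $z\sim P_1$ (group 1);
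- otherwise, a uniformly random anchor.

A point of either group has squared distance $18-2|\langle z,\hat u\rangle|$ to its nearest anchor, and at most $20$ to every anchor.

The assumption on $n$ makes $\Delta^2N$ and $n/k^2$ larger than any given constant. By Chebyshev's inequality, all of the following hold with probability $0.99$:

- every anchor is held by at least $n/(4k)$ users;
- each group has size $N\pm\Delta N/1000$;
- the sum of $|\langle z,\hat u\rangle|$ over group $b$ is $f_bN\pm\Delta N/1000$;
- the sum of $z$ over group 1 has norm at most $\Delta N/1000$.

**A good solution reveals $s$.** Suppose that $A\le\alpha N$ and that the events above hold. The anchors together with $(4s,0,0)$ cost at most $(19-2f_1+0.021\Delta)N$. A successful output therefore costs at most
$$(19-2f_1+\Delta/2)N\le19.5N. \tag{9}$$

For small $c_1$, such an output has a center within $\Delta/1000$ of every anchor. Otherwise, that anchor alone would contribute more than $20N$. This accounts for $k-1$ centers. Serving a group point by one of them costs at least $18-2|\langle z,\hat u\rangle|-\Delta/100$. Let $a$ be the first coordinate of the remaining center.

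If $|a|\le2$, then one group pays at least $16-\Delta/100$ per point, and the other pays at least $4$ per point. This contradicts (9).

If $sa<-2$, then the remaining center is at distance at least $6$ from group 0. So each point of group 0 pays at least $18-2|\langle z,\hat u\rangle|-\Delta/100$. Let $q$ be the projection of that center's $\mathbb R^m$-component onto $\mathbb B^m$. Since $\|z-q\|^2\le4$, each point of group 1 pays at least $\|z-q\|^2\ge1-2\langle z,q\rangle$. The total is at least
$$(19-2f_0-0.04\Delta)N\ge(19-2f_1+1.9\Delta)N,$$
which again contradicts (9).

Hence $sa>2$. Guessing the sign of the first coordinate of largest magnitude among the output centers therefore recovers $s$ with probability at least $0.65$.

**The transcript hides $s$.** Fix the shared randomness and a user. Let $\mu$ be the law of the user's message on input $0$. Let $q(\cdot\mid x)\in[e^{-\epsilon},e^\epsilon]$ be the density, with respect to $\mu$, of the message on input $x$.

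Given $u$, let $q_+$ and $q_-$ be the densities of the message when $s=1$ and $s=-1$. For each message $\tau$,
$$q_+(\tau)-q_-(\tau)=\frac Nn\big(\mathbb E_{P_0}h_\tau-\mathbb E_{P_1}h_\tau\big),\qquad h_\tau(z)=q(\tau\mid(4,z,0))-q(\tau\mid(-4,z,0)).$$
We have $|h_\tau|\le3\epsilon$. Because the protocol has one round, $h_\tau$ does not depend on $u$. By (8) and $q_-\ge1/e$,
$$\mathbb E_u\,\mathrm{KL}(q_+\|q_-)\le\mathbb E_u\int\frac{(q_+-q_-)^2}{q_-}\,d\mu\le25\,\epsilon^24^{-t}N^2/n^2 .$$

Given $u$, $s$ and the shared randomness, the messages are independent. So the expected divergence between the two laws of the transcript is at most $25c_1^2$. For small $c_1$, Pinsker's inequality shows that $s$ cannot be guessed with probability above $0.6$.

This contradiction proves $A>\alpha N$. The stated bound follows because $\alpha2^t\ge2^{c/\alpha}$ for small $\alpha$. ∎

### 5.2 Fully Interactive Protocols

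The previous instance is easy with interaction, since the anchors reveal the key. We now use a family whose key stays hidden. For a distribution $P$, let $\mathrm{cost}_P(\mathbf C)=\mathbb E_{x\sim P}\min_j\|x-c_j\|^2$. Let $\mathrm{OPT}_2(P)$ be its minimum over pairs of centers.

**Lemma 13.** For all large $m$, there are distributions $P_*$ and $(P_u)_{u\in U}$ on $\mathbb B^m$, with $U$ finite, and a number $\gamma=2^{-\Omega(m)}$ such that:

(a) $\mathrm{OPT}_2(P_u)\le\mathrm{OPT}_2(P_*)-1/(5m^2)$ for every $u\in U$.

(b) For uniform $u\in U$ and every $h$ with $|h|\le1$, we have $\mathbb E_u(\mathbb E_{P_u}h-\mathbb E_{P_*}h)^2\le\gamma^2$.

*Proof.* Let $U$ be a set of $2^{\Omega(m)}$ unit vectors whose pairwise inner products lie in $[-1/2,1/2]$. We first define the distributions on $\mathbb R^m$. Let $P_*$ be the standard Gaussian and let $\chi_u(x)=\cos(\sqrt m\langle x,u\rangle)$. Let $P_u$ have density $(1-\chi_u)/(1-e^{-m/2})$ with respect to $P_*$.

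For distinct $u,u'\in U$,
$$\mathbb E_{P_*}[\chi_u\chi_{u'}]=\tfrac12\big(e^{-m(1-\langle u,u'\rangle)}+e^{-m(1+\langle u,u'\rangle)}\big)\le e^{-m/2}.$$
So the Gram matrix of the $\chi_u$ has norm at most $1+|U|e^{-m/2}$. It follows that $\mathbb E_u(\mathbb E_{P_*}[h\chi_u])^2\le1/|U|+e^{-m/2}$. This proves (b), because
$$\mathbb E_{P_u}h-\mathbb E_{P_*}h=\frac{e^{-m/2}\,\mathbb E_{P_*}h-\mathbb E_{P_*}[h\chi_u]}{1-e^{-m/2}} .$$

For (a), an optimal partition for two centers is given by a hyperplane. The best two-level quantizer of $N(0,1)$ has mean squared error $1-2/\pi$ (Max, 1960). Hence $\mathrm{OPT}_2(P_*)=m-2/\pi$.

Let $\varphi$ be the standard normal density. Integration by parts gives
$$\int_0^\infty y\,\varphi(y)\cos(\sqrt m\,y)\,dy=-\varphi(0)/m+O(m^{-3/2}).$$
Therefore $\beta:=\mathbb E_{P_u}|\langle x,u\rangle|=\sqrt{2/\pi}\,(1+1/m)+O(m^{-3/2})$. Also $\mathbb E_{P_u}\|x\|^2=m\pm2^{-\Omega(m)}$. Under $P_u$, the centers $\pm\beta u$ cost $\mathbb E_{P_u}\|x\|^2-\beta^2$. For large $m$ this is at most $m-2/\pi-1/m$.

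Finally, divide all points by $2\sqrt m$, and move those that fall outside $\mathbb B^m$ to the origin. This preserves (b). Scaling turns the gap into $1/(4m^2)$. Gaussian tail bounds show that the truncation changes the cost of any centers in $\mathbb B^m$ by $2^{-\Omega(m)}$. This proves (a). ∎

*Proof of Theorem 2(b).* Apply Lemma 13 with $m=\lfloor1/(10\sqrt\alpha)\rfloor$, so that the gap in (a) is at least $20\alpha$.

**The instance.** We work in $\mathbb R^m\times\mathbb R^{d-m}$, in the ball of radius $4$. After rescaling, the additive error is $16A$. The $k-2$ anchors are $(0,4e_i)$ for $i\le k-2$. Let
$$N=c_1\min\{n/k,\ \sqrt n/(\epsilon\gamma)\}.$$
Under $\mathcal D_u$, each user independently holds a point from $P_u$ with probability $N/n$, and a uniformly random anchor otherwise. Define $\mathcal D_*$ in the same way from $P_*$.

By our assumptions, $N\ge\alpha^{-3}$. With probability $0.99$ under $\mathcal D_u$, both of the following hold:

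- every anchor is held by at least $n/(2k)$ users;
- for every pair $\mathbf C'$ of centers in $\mathbb B^m$, the non-anchor points have total cost $N(\mathrm{cost}_{P_u}(\mathbf C')\pm\alpha)$.

Both follow from Chernoff bounds. The second also uses a union bound over a net of $(1/\alpha)^{O(m)}$ pairs, which is affordable because $\alpha^2N\ge1/\alpha\gg m\log(1/\alpha)$.

**A good solution depends on $u$.** Suppose that $A\le\alpha N/16$ and that these events hold. A successful output costs at most $N(\mathrm{OPT}_2(P_u)+4\alpha)\le2N$. It must therefore have a center within distance $1$ of each anchor. These $k-2$ centers are at distance at least $3$ from $\mathbb B^m$.

Let $\mathbf C'$ be the projection of the other two centers onto $\mathbb B^m$. (For outputs of any other form, define $\mathbf C'$ arbitrarily.) Every non-anchor point is at least as close to $\mathbf C'$ as to the output. Hence
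$$\mathrm{cost}_{P_u}(\mathbf C')\le\mathrm{OPT}_2(P_u)+5\alpha\le\mathrm{cost}_{P_*}(\mathbf C')-\alpha .$$

Let $\mathcal E$ be the event that $\mathrm{cost}_{P_u}(\mathbf C')\le\mathrm{cost}_{P_*}(\mathbf C')-\alpha$. It is determined by $u$ and the transcript. When the users are drawn from $\mathcal D_u$, it has probability at least $0.65$.

When they are drawn from $\mathcal D_*$, the pair $\mathbf C'$ is independent of a uniform $u$. By Lemma 13(b) and Markov's inequality, $\mathcal E$ then has probability at most $16\gamma^2/\alpha^2\le0.1$.

**The transcript hides $u$.** We use the standard product structure of protocols with private inputs. Fix the shared randomness. The probability, or density, of a transcript $T$ has the form $\prod_iq_i(T,x_i)$. Privacy gives $q_i(T,x)\le e^\epsilon q_i(T,x')$ for every possible $T$ and all $x,x'$.

Let $\Pi_u$ and $\Pi_*$ be the laws of $T$ under $\mathcal D_u$ and $\mathcal D_*$. Then
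$$\frac{\Pi_u(T)}{\Pi_*(T)}=\prod_i(1+\delta_i),\qquad\delta_i=\frac Nn\big(\mathbb E_{P_u}h_{i,T}-\mathbb E_{P_*}h_{i,T}\big),\qquad h_{i,T}=\frac{q_i(T,\cdot)}{\mathbb E_{\mathcal D_*}q_i(T,\cdot)}-1 .$$
Here $|h_{i,T}|\le2\epsilon$, so $|\delta_i|\le1/2$.

The factor $1+\delta_i$ is itself a likelihood ratio: it corresponds to drawing only user $i$ from $\mathcal D_u$. Thus $\mathbb E_{T\sim\Pi_*}\delta_i=0$. Now use $-\ln(1+\delta)\le-\delta+\delta^2$, and apply Lemma 13(b) for each fixed $T$:
$$\mathbb E_u\,\mathrm{KL}(\Pi_*\|\Pi_u)\le\sum_i\mathbb E_{T\sim\Pi_*}\mathbb E_u\,\delta_i^2\le\frac{4\epsilon^2\gamma^2N^2}{n}\le4c_1^2 .$$

For small $c_1$, Pinsker's inequality shows that the two probabilities of $\mathcal E$ differ by at most $0.1$. This is a contradiction. Hence $A>\alpha N/16$, and the stated bound follows because $\alpha/\gamma\ge2^{c/\sqrt\alpha}$ for small $\alpha$. ∎

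*Proof of the lower bound in Theorem 4.* A $(1,A)$-approximation is a $(1+\alpha,A)$-approximation for every $\alpha$. Apply Theorem 2(b) with $\alpha=(c/\log_2n)^2$. The first term of the minimum is then the smaller one, so $A=\Omega(n/(k\log^2n))$. ∎

## 6 Conclusions and Open Questions

For constant $k\ge3$, the price of ratio $1+\alpha$ in locally private $k$-means is $2^{\Theta(1/\alpha)}$ with one round and $2^{\Theta(1/\sqrt\alpha)}$ with two or more. To obtain the better rate, it is enough for the users to learn an estimate of the second-moment matrix.

Our upper bounds are exponential in a power of $k$. They improve on the known factor $k^{\tilde O(1/\alpha^2)}$ only when $k$ is at most a small power of $1/\alpha$. Does interaction also help when $\alpha$ is fixed and $k$ grows? Our analysis treats each pair of clusters separately, and does not answer this question.

Our decoder searches exhaustively over the candidate solutions. For constant $k$ and $\alpha$, can the same error be achieved in time polynomial in $n$ and $d$?

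Finally, Lemmas 10 and 11 rely on optimal centers being centroids. It would be interesting to determine the corresponding rates for $k$-median.
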